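# ADAPTIVE INPUT AND THE LEARNING BOUNDARY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner that chooses what to observe can repair uneven coverage, but it cannot make one observation arbitrarily informative. We ask how far this choice can move the exact-recovery boundary of planted $k$-SAT. The learner selects $k$ of $n$ Boolean variables and receives a uniformly random clause on them that the hidden assignment satisfies. With independent uniform scopes, the boundary is known to lie at $(1+o(1))\frac{2^k-1}{k}n\ln n$ clauses. For every fixed $k\ge2$ and large $n$, we show that the adaptive boundary lies between $(r_k+ck^34^{-k})n$ and $(r_k+Ck^22^{-k})n$, where $r_kn$ is the total-information bound and $c,C>0$ are absolute constants. The cost per variable is therefore $2^k\ln2-\frac12\ln2+O(k^22^{-k})$, and yet the total-information bound is not attained for any $k\ge2$. Optimal success is exponentially small at the lower budget and exponentially close to one at the upper budget. The obstruction is that querying a coordinate biases its posterior, and queries on biased coordinates carry less information. The excess $k^22^{-k}$ has the optimal order among learners that place at least $r_kn/2$ queries in a bounded number of batches. With only a fixed number $R$ of rounds, coverage remains binding and the cost is of order $n\ln^{(R)}n$, with a leading constant that we determine.

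## 1 INTRODUCTION

An information-theoretic learning boundary describes a problem together with a way of collecting its input. When the learner controls the collection, some obstructions disappear and others persist. Identifying the persistent ones shows how much of a known boundary can be removed by design.

Anonymous (2026) separates two requirements for exact recovery. *Total information* asks that the observations resolve the entropy of the candidate set. *Coordinate coverage* asks that every hidden coordinate receive decisive evidence. In planted $k$-SAT with independent uniform scopes, coverage is binding. At $m=\frac{n(2^k-1)}{k}(\ln n+x+o(1))$ clauses, optimal recovery converges to $\exp(-e^{-x}/2)$. That paper also shows that no other i.i.d. scope law reduces the expected number of uncovered coordinates, and it leaves observation design as future work.

We keep the same clause channel and let the learner choose the scopes. One clause supplies at most $I_k=\ln\frac{2^k}{2^k-1}$ nats, so total information requires $r_k$ clauses per variable, where

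$$r_k=\frac{\ln2}{I_k}=2^k\ln2-\frac{\ln 2}{2}+O(2^{-k}).$$

A query supplies the full $I_k$ nats only when the posterior on its scope is uniform. The learner must therefore drive every coordinate to certainty while asking almost exclusively about coordinates of which it knows almost nothing.

Our main theorems show that this can be done up to an error exponentially small in $k$, and that the error cannot be removed. The learner stops its first batch near the condensation density of random $k$-SAT. At that point it can fix all but about $2^{-k}n$ coordinates, and it restarts on those. The converse follows the posterior mean of each coordinate as a martingale and limits how often it can be queried near zero. All results hold for fixed $k\ge2$ as $n\to\infty$.

- We locate the adaptive boundary at $(r_k+O(k^22^{-k}))n$ clauses. Polynomial time suffices for this budget.
- We prove that every learner with at most $(r_k+ck^34^{-k})n$ clauses has exponentially small success. If at least $r_kn/2$ queries lie in a bounded number of batches, the necessary excess rises to order $k^22^{-k}$ and matches our learner. For unrestricted learners, the order of the excess between these two bounds remains open.
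- We determine the cost of any fixed number of rounds up to an additive $O(n)$. For one round, this gives the largest improvement on the i.i.d. boundary that a non-adaptive design can achieve.

App. A compares these results with earlier work and credits the ideas that the proofs use.

## 2 INFORMATION REQUIREMENTS UNDER CHOSEN SCOPES

Fix $k\ge2$ and write $K=2^k-1$. The target is $\sigma\in\{0,1\}^n$. A query is a scope $S\in\binom{[n]}k$, and its response is a fresh pattern $f$ drawn uniformly from $\{0,1\}^S\setminus\{\sigma|_S\}$. The pair $(S,f)$ is the clause that forbids $f$ on $S$.

A learner proceeds in *batches*. It announces all scopes of a batch, using earlier responses and private randomness, and then sees their responses. Batches of size one are allowed, so every sequential strategy is included. A budget is a worst-case bound on the number of queries. Converses concern average success under the uniform prior, while recovery guarantees hold for every $\sigma$.

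For $A\subseteq[n]$, let $\tau_A=\sigma\oplus\mathbf 1_A$. A clause has difference pattern $D=\{j\in S:f_j\ne\sigma_j\}$, which is a uniform nonempty subset of $S$, and

$$\tau_A\text{ violates }(S,f)\iff A\cap S=D.\tag{1}$$

The clause is *critical* for $i$ if $D=\{i\}$. Let $\mathcal S$ be the set of satisfying assignments, let $F$ contain the coordinates with no critical clause, and put $W=|F|$. All members of $\mathcal S$ give the transcript the same likelihood, so the posterior is uniform on $\mathcal S$ even under adaptivity.

### 2.1 N1: Total Information

**Proposition 2.1 (Counting bound).** *A learner with $m$ queries succeeds with probability at most $\exp(mI_k-n\ln2)$.*

Indeed, a deterministic learner has at most $2^{km}$ transcripts. Each names one target and contributes at most $2^{-n}K^{-m}$ to its success, and randomized learners follow by averaging. Since $2^{-k}<I_k<1/K$, we have $K\ln2<r_k<2^k\ln2$.

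### 2.2 N2: Coordinate Coverage

An *$R$-round learner* uses at most $R$ batches. Write $\ln^{(R)}$ for the $R$-fold iterated logarithm and $\rho=\ln\frac K{K-1}$.

**Theorem 2.2 (Rounds of adaptivity).** *Fix $k\ge2$ and $R\ge1$, and let the budget be*

$$m=\frac{n}{k\rho}\big(\ln^{(R)}n+x_n\big).$$

*If $x_n\to-\infty$, the success of every $R$-round learner tends to zero. If $x_n\to+\infty$, the success of some $R$-round learner tends to one.*

The proof is in App. C.1. The best non-adaptive design thus improves the i.i.d. boundary by the factor $K\rho$, which is about $1.079$ for $k=3$. Each further round replaces the coverage factor by its logarithm, but no fixed number of rounds gives a linear budget.

### 2.3 The Cost of Biased Coordinates

Once coverage can be repaired, the remaining loss comes from querying coordinates about which something is already known. Let $s_i=(-1)^{\sigma_i}$, let $S_t$ be the $t$th scope, and let $\mathcal H_t$ be the history of the first $t$ responses.

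**Theorem 2.3 (Cost of biased coordinates).** *Let a deterministic learner make exactly $m\le2^kn$ queries and succeed with probability $e^{-\theta n}$, where $0\le\theta\le1$. With expectations conditioned on success, define*

$$a_{t,i}=\mathbb E[s_i\mid\mathcal H_t],\qquad \Gamma=\frac1n\,\mathbb E\sum_{t=1}^m\sum_{i\in S_t}a_{t-1,i}^2 .$$

*Then*

$$\frac mn\ge r_k+\frac{\Gamma}{2K}-O_k(\sqrt\theta).$$

The proof is in App. C.2. Conditioning on success is what turns a lower bound on $\Gamma$ into an exponentially small success probability.

## 3 EXACT-RECOVERY REGIMES ACROSS DESIGNS

Tab. 1 compares designs on the same channel. Call a learner *$R$-batched* if its $R$ largest batches always contain at least $r_kn/2$ queries in total. Such a learner may be fully sequential elsewhere.

Table 1: Clauses needed for a fixed success level in $(0,1)$, with $k$ and $R$ fixed and $n\to\infty$. The first row is due to Anonymous (2026).

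| Design | Binding requirement | Clauses per variable |
|---|---|---|
| I.i.d. uniform scopes | Coverage | $\frac Kk\ln n+O_k(1)$ |
| Best $R$-round learner | Coverage | $\frac1{k\rho}\ln^{(R)}n+O_{k,R}(1)$ |
| Best $R$-batched learner | Total information and bias | $r_k+\Theta_R(k^22^{-k})$ |
| Best learner | Total information and bias | between $r_k+ck^34^{-k}$ and $r_k+Ck^22^{-k}$ |

## 4 THE ADAPTIVE BOUNDARY IN PLANTED $k$-SAT

### 4.1 Recovery Near the Total-Information Bound

**Theorem 4.1 (Adaptive recovery).** *There is an absolute constant $C$ with the following property. For every $k\ge2$ there is $\gamma>0$ such that, for all large $n$, some $1$-batched learner with budget*

$$(r_k+Ck^22^{-k})\,n$$

*recovers every $\sigma$ with probability at least $1-e^{-\gamma n}$. With the same budget, a learner running in time $n^{O_k(1)}$ succeeds with probability at least $1-1/n$.*

For large $k$, the first batch has $2^k\ln2-\frac32\ln2+o_k(1)$ uniform scopes per variable. We do not wait for the solutions far from $\sigma$ to disappear. It suffices that the roughly $2^{2^{-k}n}$ solutions obtained by flipping coordinates in $F$ outnumber them. A posterior sample then lands near $\sigma$ and isolates about $2^{-k}n$ doubtful coordinates. A second batch on those coordinates costs $\ln2+o_k(1)$ clauses per original variable, and the remaining coordinates are resolved directly. The proof is in Apps. C.3 and C.4.

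### 4.2 The Total-Information Bound Is Never Attained

**Theorem 4.2 (Adaptive converse).** *There is an absolute constant $c>0$ with the following property. For every $k\ge2$ there is $\gamma>0$ such that, for all large $n$, every learner with budget*

$$(r_k+ck^34^{-k})\,n$$

*succeeds with probability at most $e^{-\gamma n}$.*

A query moves the posterior mean of each nearly unbiased coordinate in its scope by at least about $1/K$ on average. A bounded martingale can take only $O(K)$ such steps, in expectation, from any one interval of length $1/K$. Total information demands about $kK\ln2$ queries per coordinate, so many queries must occur at bias of order $k/K$ or more. Thm. 2.3 charges for them. The proof is in App. C.5.

**Corollary 4.3 (Uniqueness and unplanted formulas).** *Fix $k\ge2$ and let $n$ be large.*

*(a) At any fixed level in $(0,1)$, the optimal budgets for recovery and for uniqueness ($|\mathcal S|=1$) both lie between the budgets of Thms. 4.2 and 4.1.*

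*(b) Suppose instead that each forbidden pattern is uniform on all of $\{0,1\}^S$, with no planted assignment. There is $\gamma'>0$ such that every adaptive choice of $\lceil(r_k-\gamma')n\rceil$ scopes gives a satisfiable formula with probability $e^{-\Omega_k(n)}$.*

With i.i.d. uniform scopes, uniqueness costs about $\ln2\cdot Kn/k$ more clauses than recovery (Anonymous, 2026). Part (a) reduces this premium to at most $Ck^22^{-k}n$. Part (b) says that choosing scopes cannot delay unsatisfiability to the first-moment bound. The proof is in App. C.6.

### 4.3 The Price of Large Batches

Within a batch, the learner cannot avoid coordinates whose posterior has drifted. This raises the necessary excess to the order in Thm. 4.1.

**Theorem 4.4 (Batched converse).** *There is an absolute constant $c'>0$ with the following property. For all $k\ge2$ and $R\ge1$ there is $\gamma>0$ such that, for all large $n$, every $R$-batched learner with budget*

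$$(r_k+c'k^22^{-k}/R)\,n$$

*succeeds with probability at most $e^{-\gamma n}$.*

The proof is in App. C.7.

## 5 CONCLUSION

Observation design can lower the boundary of planted $k$-SAT from order $n\ln n$ to $(2^k\ln2-\frac12\ln2+O(k^22^{-k}))n$ clauses. Coverage is binding for every fixed number of rounds and ceases to be binding under full adaptivity. Total information then predicts the boundary to exponential accuracy in $k$, but never exactly, because the queries bias the coordinates that must be queried again. App. D records the limitations.

## REFERENCES

D. Achlioptas and F. Ricci-Tersenghi. On the solution-space geometry of random constraint satisfaction problems. In *STOC*, 2006.

A. Agarwal, S. Agarwal, S. Assadi, and S. Khanna. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. In *COLT*, 2017.

Anonymous. Input information and the learning boundary. Under review for ICLR 2027, 2026.

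S. Basu, M. Mukherjee, L. Oettershagen, and S. Thejaswi. Query-limited community recovery in stochastic block models. arXiv:2606.02055, 2026.

V. Cohen-Addad, F. Mallmann-Trenn, and C. Mathieu. Instance-optimality in the noisy value- and comparison-model. In *SODA*, 2020.

A. Coja-Oghlan and L. Zdeborová. The condensation transition in random hypergraph 2-coloring. In *SODA*, 2012.

U. Feige, A. Flaxman, and D. Vilenchik. On the diameter of the set of satisfying assignments in random satisfiable $k$-CNF formulas. arXiv:0902.2012, 2009.

U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23(5), 1994.

R. G. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.

K. He, Z. Li, and K. Yang. Condensation and counting in random $k$-SAT. arXiv:2612.43793, 2026.

M. Horstein. Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory*, 9(3), 1963.

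F. Krzakala, A. Montanari, F. Ricci-Tersenghi, G. Semerjian, and L. Zdeborová. Gibbs states and the set of solutions of random constraint satisfaction problems. *PNAS*, 104(25), 2007.

C. Marcussen, E. Mossel, and C. Sandon. Recovering assignments with one-sided noise. arXiv:2607.24073, 2026.

M. Motoki and R. Uehara. Unique solution instance generation for the 3-Satisfiability (3SAT) problem. Tokyo Institute of Technology, 1999.

H. Tyagi and S. Watanabe. Strong converse using change of measure arguments. *IEEE Transactions on Information Theory*, 66(2), 2020.

## A RELATED WORK

**Planted satisfiability.** The direct predecessor is Anonymous (2026), which refines the $k=3$ uniqueness threshold of Motoki & Uehara (1999) to a window law for every fixed $k$. The clause channel, the rule (1), and the two input requirements are taken from that paper. Both works draw scopes independently. We know of no earlier analysis of chosen scopes for this channel.

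**Condensation.** The transition was predicted by Krzakala et al. (2007). Coja-Oghlan & Zdeborová (2012) established it in hypergraph coloring by comparing the planted cluster with a first moment, and Lem. C.1 uses that idea. He et al. (2026) locate condensation in random $k$-SAT for large $k$ at $2^k\ln2-\frac32\ln2+o_k(1)$, also using Hamming balls of radius $n/k^3$. First moments by distance from the planted assignment appear in Feige et al. (2009), and our closed-set argument follows the frozen-variable arguments of Achlioptas & Ricci-Tersenghi (2006). We prove all the estimates that we need. The new step is to restart at condensation, which recovers the constant-order term of $r_k$.

**Adaptive recovery.** Iterated-logarithm round trade-offs are known in other noisy query problems (Agarwal et al., 2017; Cohen-Addad et al., 2020), and Thm. 2.2 follows that pattern. Marcussen et al. (2026) study recovery of assignments under a different, one-sided oracle. Basu et al. (2026) separate adaptive from uniform querying in block models.

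**Information-theoretic tools.** With unrestricted questions, feedback schemes keep each question balanced under the posterior (Horstein, 1963). Our queries must instead name $k$ coordinates of the target. Gallager (1963) used biased parity checks to show that bounded-degree codes fall short of capacity, and Thm. 2.3 has a similar accounting. His graph is fixed in advance, whereas our learner can select coordinates by their current bias. We handle that selection with a discrete form of Tanaka's local-time formula. Conditioning on success is a standard route to strong converses (Tyagi & Watanabe, 2020).

## B NOTATION AND CONVENTIONS

Throughout the proofs, $u=2^{-k}$, $\varepsilon=1/K$, and $y_+=\max\{y,0\}$. Entropies are in nats, and $h_2$ is the binary entropy. We use the standard bound $h_2(\frac{1-y}2)\le\ln2-y^2/2$. Constants in $\Omega(n)$ may depend on $k$. In converses we fix the learner's randomness and pad its queries up to the budget, which loses no generality.

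## C PROOFS

### C.1 Proof of Theorem 2.2 (Rounds of Adaptivity)

*Proof. Converse.* Condition on $\sigma$. Let $W_j$ count the coordinates with no critical clause after round $j$, so that $W_0=n$. Let $B_j$ be $k\rho/W_j$ times the budget then remaining, so that $B_0=\ln^{(R)}n+x_n$.

Condition on the first $j$ rounds. Suppose the next has $m'$ queries, and put $\ell=k\rho m'/W_j\le B_j$. A surviving coordinate lying in $d$ new scopes survives again with probability $e^{-\rho d}$. Jensen's inequality gives $\mathbb EW_{j+1}\ge W_je^{-\ell}$.

A query containing two coordinates is critical for neither with probability $1-2\varepsilon\le(1-\varepsilon)^2$. The survival indicators are thus nonpositively correlated, and the variance of $W_{j+1}$ is at most its mean. If $W_je^{-B_j}\to\infty$, Chebyshev's inequality gives, with high probability,

$$W_{j+1}\ge\tfrac12W_je^{-\ell},\qquad B_{j+1}\le2e^\ell(B_j-\ell)\le2e^{B_j-1}\le e^{B_j}.$$

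Let $E_0=B_0$ and $E_{j+1}=e^{E_j}$. By induction, with high probability

$$W_R\ge2^{-R}\,n\exp\big(-(E_0+\dots+E_{R-1})\big),$$

provided the right side diverges. For $R=1$ it equals $e^{-x_n}/2$. For $R\ge2$ and $x_n\le-1$, we have $E_{R-1}\le(\ln n)/e$ and $E_j\le\ln\ln n$ for $j<R-1$, so it again diverges. Success is at most $\mathbb E[1/|\mathcal S|]\le\mathbb E[1/(1+W_R)]\to0$.

*Recovery.* We may assume $x=x_n\le\ln n$. Cover $[n]$ by $\lceil n/k\rceil$ scopes, and call a scope resolved once all $K$ wrong patterns have appeared on it. In round $j$, query every unresolved scope

$$d_j=\big\lceil(\ln^{(R-j+1)}n+x/2)/\rho\big\rceil$$

times. A given scope is unresolved after round $j$ with probability at most $Ke^{-\rho d_j}\le Ke^{-x/2}/\ln^{(R-j)}n$, where $\ln^{(0)}n=n$. Hence all scopes are resolved at the end with high probability.

The first round costs $\frac n{k\rho}(\ln^{(R)}n+x/2)+O(n)$. Each later round has expected cost $O(n(1+x)e^{-x/2})=o(n)$. By Markov's inequality, stopping at the budget changes the success probability by $o(1)$. □

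### C.2 Proof of Theorem 2.3 (Cost of Biased Coordinates)

*Proof. Change of measure.* The original law $P$ is uniform on $2^nK^m$ pairs $(\sigma,f_{1:m})$. Let $Q$ be $P$ conditioned on success. Expectations and entropies are under $Q$ unless stated otherwise. Under $Q$ the target is a function of the responses, and

$$H(f_{1:m})=H(\sigma,f_{1:m})=n\ln2+m\ln K-\theta n.\tag{2}$$

Let $\kappa_t$ be the relative entropy of $Q(f_t\mid\sigma,\mathcal H_{t-1})$ with respect to $P(f_t\mid\sigma,\mathcal H_{t-1})$. The latter is uniform on $K$ patterns, so $\mathbb E\kappa_t=\ln K-H(f_t\mid\sigma,\mathcal H_{t-1})$. The chain rule, (2), and $H(\sigma)\le n\ln2$ give $\sum_t\mathbb E\kappa_t\le\theta n$. Put $\omega_t=\mathbb E[\sqrt{2\kappa_t}\mid\mathcal H_{t-1}]$. By Cauchy–Schwarz,

$$\mathbb E\sum_t\sum_{i\in S_t}\omega_t\le k\sqrt{2m\theta n}=O_k(\sqrt\theta)\,n.\tag{3}$$

*One query.* For $i\in S_t$, let $\xi_{t,i}=-(-1)^{f_{t,i}}$. Exactly $2^{k-1}$ of the $K$ possible responses have $f_{t,i}\ne\sigma_i$. Under $P$, the mean of $\xi_{t,i}$ given $(\sigma,\mathcal H_{t-1})$ is therefore $\varepsilon s_i$. By Pinsker's inequality, under $Q$,

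$$\big|\mathbb E[\xi_{t,i}\mid\sigma,\mathcal H_{t-1}]-\varepsilon s_i\big|\le\sqrt{2\kappa_t}.\tag{4}$$

Thus $b_{t,i}=\mathbb E[\xi_{t,i}\mid\mathcal H_{t-1}]$ satisfies $|b_{t,i}-\varepsilon a_{t-1,i}|\le\omega_t$, and so $b_{t,i}^2\ge\varepsilon^2a_{t-1,i}^2-2\omega_t$.

*Entropy accounting.* Subadditivity over the $k$ bits of each response, followed by (3), gives

$$H(f_{1:m})\le mk\ln2-\frac12\mathbb E\sum_t\sum_{i\in S_t}b_{t,i}^2\le mk\ln2-\frac{\varepsilon^2\Gamma n}2+O_k(\sqrt\theta)\,n.$$

Comparing with (2) yields $\frac mnI_k\ge\ln2+\varepsilon^2\Gamma/2-O_k(\sqrt\theta)$. Divide by $I_k$ and use $I_k<\varepsilon$. □

We record one further consequence of (4). Let $i\in S_t$ and let $z\in[-1,1]$ be $\mathcal H_{t-1}$-measurable. Since $\xi_{t,i}$ is $\mathcal H_t$-measurable,

$$\mathbb E[(a_{t,i}-z)\xi_{t,i}\mid\mathcal H_{t-1}]=\mathbb E[(s_i-z)\xi_{t,i}\mid\mathcal H_{t-1}]\ge\varepsilon(1-a_{t-1,i}z)-2\omega_t.\tag{5}$$

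### C.3 Localizing the Unresolved Coordinates (Lemma C.1)

**Lemma C.1 (One batch).** *There is an absolute constant $k_0$ such that the following holds for $k\ge k_0$. Put $g=201k^2u^2$ and query $m=\lfloor r_k(1-u+g)n\rfloor$ independent uniform scopes. In time $2^{O_k(n)}$ one can compute an assignment $\tau$ and a set $U\subseteq[n]$ such that, for every $\sigma$, with probability $1-e^{-\Omega(n)}$,*

$$\tau=\sigma\text{ outside }U,\qquad |U|\le(u+g)n.$$

*Proof.* Take $k_0$ large enough for the inequalities below, including $g\le u$. Put $\delta=k^{-3}$ and $r=m/n$. The learner draws $\tau$ uniformly from $\mathcal S$. It lets $U$ contain every coordinate on which some solution within distance $\delta n$ of $\tau$ differs from $\tau$.

*Critical clauses.* Let $\nu_i$ count the clauses critical for $i$, and let $N_1$ count the coordinates with $\nu_i=1$. Each $\nu_i$ is binomial with mean $\lambda=kr/K=k\ln2+O(ku)$, where the implied constant is absolute. Hence $e^{-\lambda}=u+O(ku^2)$, while $\mathbb EW=(e^{-\lambda}+o(1))n$ and $\mathbb EN_1=(\lambda e^{-\lambda}+o(1))n$.

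Changing one clause changes either count by at most two. By the bounded-differences inequality, with probability $1-e^{-\Omega(n)}$,

$$|W-un|\le k^2u^2n,\qquad W\le2un,\qquad N_1\le2kun.\tag{6}$$

*Many solutions.* Let $M$ count the clauses with $D\subseteq F$, none of which is critical. Condition on which clauses are critical and for which coordinates, and assume (6). The other clauses are independent, and given $|D|=j$ the set $D$ is a uniform $j$-set. Each has $D\subseteq F$ with probability at most

$$\frac1{K-k}\sum_{j\ge2}\binom kj(2u)^j\le\frac{4k^2u^2}{K-k}.$$

Since $m\le(K-k)n$, Chernoff's bound gives $M\le5k^2u^2n$ with probability $1-e^{-\Omega(n)}$. Delete from $F$ one element of each such $D$. By (1), every subset of what remains can be flipped without violating a clause. Therefore, with probability $1-e^{-\Omega(n)}$,

$$|\mathcal S|\ge2^{W-M}\ge2^{(u-6k^2u^2)n}.\tag{7}$$

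*Few distant solutions.* Let $|A|=\alpha n$ and $y=1-2\alpha$. By (1), $\tau_A$ satisfies one clause with probability at most

$$1-\frac{1-(1-\alpha)^k}K=e^{-I_k}\Big(1+\frac{(1+y)^k-1}{K^2}\Big).$$

The expected number of solutions at distance $\alpha n$ is thus at most $\exp(n[\ln2-rI_k+G(\alpha)])$, where

$$G(\alpha)=\beta\big((1+y)^k-1\big)-\big(\ln2-h_2(\alpha)\big),\qquad\beta=\frac r{K^2}\le u(\ln2+2u)\le u.$$

We claim that $G(\alpha)\le2k^2u^2$ for $\alpha\ge\delta$. Recall that $\ln2-h_2(\alpha)\ge y^2/2$, and note that $u(1+y)^k=(1-\alpha)^k$.

- If $y\le0$, then $G\le0$.
- If $0\le y\le1/k$, then $G\le2kuy-y^2/2\le2k^2u^2$.
- If $1/k\le y\le0.9$, then $G\le0.95^k-1/(2k^2)<0$.
- If $y\ge0.9$ and $\alpha\ge1/k$, then $G\le e^{-1}-0.405<0$.
- If $\delta\le\alpha\le1/k$, then $(1-\alpha)^k\le1-k\alpha/2$ and $h_2(\alpha)\le\alpha(1+3\ln k)$. Hence $G\le2u-\alpha(\frac{k\ln2}2-1-3\ln k)<0$.

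Let $N_{\rm far}$ count the solutions at distance greater than $\delta n$ from $\sigma$. Since $\ln2-rI_k=(u-g)\ln2+o(1)$,

$$\mathbb EN_{\rm far}\le\exp\big(n[(u-g)\ln2+2k^2u^2+o(1)]\big).$$

The sample $\tau$ is this far from $\sigma$ with probability $\mathbb E[N_{\rm far}/|\mathcal S|]$. By (7) and $g\ln2>(6\ln2+2)k^2u^2$, this probability is $e^{-\Omega(n)}$.

*Nearby solutions use few coordinates.* Call $A\subseteq[n]$ *closed* if, for every $i\in A$, the scope of each clause critical for $i$ meets $A\setminus\{i\}$. By (1), $A$ is closed whenever $\tau_A\in\mathcal S$. The set $F$ is closed, and so is any union of closed sets.

Condition on all difference patterns and assume (6). The other $k-1$ coordinates of each critical clause are then uniform, independently across clauses. Fix an integer $j=bn$ with $200k^2u^2\le b\le3\delta$, and a set $B\subseteq[n]\setminus F$ of size $j$. A clause critical for $i\in B$ meets $(F\cup B)\setminus\{i\}$ with probability at most $p=k(2u+b)\le1$. Hence $F\cup B$ is closed with probability at most $\prod_{i\in B}p^{\nu_i}$.

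Summing over $B$, the expected number of such closed sets is at most

$$\frac1{j!}\Big(\sum_{i\notin F}p^{\nu_i}\Big)^j\le\Big(\frac{e(N_1p+np^2)}{bn}\Big)^j.$$

By (6), $N_1p+np^2\le2np^2\le n(16k^2u^2+4k^2b^2)$. The base is therefore at most $e(0.08+12/k)\le\frac12$. Summing over $j$ shows that, with probability $1-e^{-\Omega(n)}$, no closed set $T\supseteq F$ has

$$200k^2u^2n\le|T\setminus F|\le3\delta n.$$

On this event, start from $T=F$ and adjoin one at a time all sets $A$ with $\tau_A\in\mathcal S$ and $|A|\le2\delta n$. If $|T\setminus F|<200k^2u^2n\le\delta n$ before a step, then $|T\setminus F|<3\delta n$ after it. The excluded range forces $|T\setminus F|<200k^2u^2n$ again. By (6), the final union satisfies $|T|\le(u+g)n$.

*Assembly.* Suppose $\tau$ is within distance $\delta n$ of $\sigma$. Then $\sigma$ is one of the solutions defining $U$, so $\tau=\sigma$ outside $U$. All of these solutions, including $\tau$, are within distance $2\delta n$ of $\sigma$, so they agree with $\sigma$ outside $T$. Hence $U\subseteq T$. □

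### C.4 Proof of Theorem 4.1 (Adaptive Recovery)

*Proof. Direct resolution.* Any set of at most $N$ coordinates can be covered by $\lceil N/k\rceil$ scopes. Query each until all $K$ wrong patterns have appeared. The waiting times are independent, have exponential tails, and have mean $K\sum_{j\le K}1/j<kK$. Thus $KN$ queries determine all these coordinates with probability $1-e^{-\Omega(N)}$.

*Three stages.* Let $k\ge k_0$ and $w=u+g\le2u$. Apply Lem. C.1, keep $\tau$ outside $U$, and enlarge $U$ to size $\lfloor wn\rfloor$. Apply the lemma again to $\sigma|_U$, using fresh queries inside $U$. This is valid conditionally on the first stage, because the lemma holds for every target. At most $w^2n$ coordinates remain, and we resolve them directly.

The learner stops if a size or query bound is exceeded. Its failure probability is $e^{-\Omega(n)}$, and its budget per variable is at most

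$$r_k(1-u+g)(1+u+g)+Kw^2\le r_k(1+3g)+4u\le r_k+604k^2u.$$

The first batch has at least $r_kn/2$ queries. For $k<k_0$, issue an arbitrary batch of $\lceil r_kn/2\rceil$ queries and resolve all coordinates directly. Enlarging $C$ absorbs these finitely many cases.

*Running time.* Split $[n]$ into groups of size between $N$ and $2N$, where $N=\lceil(2/\gamma)\ln n\rceil$, and run the learner on each group. The budgets add. The failure probability is at most $ne^{-\gamma N}\le1/n$, and the time is $n2^{O_k(N)}=n^{O_k(1)}$. □

### C.5 Proof of Theorem 4.2 (Adaptive Converse)

*Proof.* Take $c\le\frac12$ and pad to the budget, so that $r_kn\le m\le2^kn$ for large $n$. Write the success probability as $e^{-\theta n}$. We may assume $\theta\le1$, and we use the notation of App. C.2. The average number of queries per coordinate is $d=km/n$, and $d\varepsilon\ge k\ln2$.

*Queries near one level.* Fix $z\in[-1,1]$ and a coordinate $i$, and abbreviate $a=a_{t-1,i}$ and $a'=a_{t,i}$. Jensen's inequality gives $\mathbb E[|a'-z|\mid\mathcal H_{t-1}]\ge|a-z|$ at every step. When $i\in S_t$, combining this with (5) and $|\xi_{t,i}|=1$ gives

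$$\mathbb E\big[|a'-z|\bigm|\mathcal H_{t-1}\big]-|a-z|\ge\big(\varepsilon(1-az)-|a-z|\big)_+-2\omega_t.$$

The expected increments telescope to at most $\mathbb E|a_{m,i}-a_{0,i}|\le\sqrt{\operatorname{Var}(s_i)}\le1$. Summing over $i$ and using (3),

$$\frac1n\mathbb E\sum_t\sum_{i\in S_t}\big(\varepsilon(1-a_{t-1,i}z)-|a_{t-1,i}-z|\big)_+\le1+O_k(\sqrt\theta).\tag{8}$$

*Combining levels.* Put $L=\max\{1,\lfloor k/4\rfloor\}$ and $h=\varepsilon(1-(L-1)\varepsilon)$. For an integer $j$ with $|j|<L$, the level $z=jh$ satisfies $\varepsilon(1-az)\ge h$ whenever $|a|\le1$. Hence (8) gives

$$\frac1n\mathbb E\sum_t\sum_{i\in S_t}\big(1-|a_{t-1,i}/h-j|\big)_+\le\frac1h+O_k(\sqrt\theta).\tag{9}$$

For every real $v$,

$$\sum_{|j|<L}(L^2-j^2)(1-|v-j|)_+\ge L^2-\tfrac14-v^2 .$$

Indeed, on $[-L,L]$ the left side interpolates $L^2-v^2$ linearly between integers, with error at most $\frac14$. Outside this interval the right side is negative.

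The weights $L^2-j^2$ sum to $\frac{4L}3(L^2-\frac14)$. Summing (9) with these weights gives

$$d\big(L^2-\tfrac14\big)-\frac\Gamma{h^2}\le\frac{4L}{3h}\big(L^2-\tfrac14\big)+O_k(\sqrt\theta),$$

and therefore

$$\Gamma\ge h\big(L^2-\tfrac14\big)\big(dh-\tfrac43L\big)-O_k(\sqrt\theta).$$

*Conclusion.* For $k<8$ we have $L=1$ and $h=\varepsilon$, so $dh-\frac43\ge2\ln2-\frac43>0$. For $k\ge8$ we have $h\ge0.99\varepsilon$ and $k/8\le L\le k/4$, so $dh-\frac43L\ge k/3$. Thus $\Gamma\ge c_1k^3\varepsilon-O_k(\sqrt\theta)$ for an absolute constant $c_1>0$. By Thm. 2.3,

$$\frac mn\ge r_k+\frac{c_1}2k^34^{-k}-O_k(\sqrt\theta).$$

With $c\le c_1/4$, this forces $\theta$ to exceed a positive constant depending only on $k$. □

### C.6 Proof of Corollary 4.3 (Uniqueness and Unplanted Formulas)

*Proof. (a)* The posterior is uniform on $\mathcal S$, so a learner's error probability is at least $\frac12\mathbb P(|\mathcal S|>1)$. Conversely, a learner that outputs any solution succeeds whenever $|\mathcal S|=1$. Apply Thms. 4.1 and 4.2.

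*(b)* Fix a deterministic scope rule, and let $N$ count its satisfiable response sequences of length $m$. In the planted model, outputting a solution succeeds with probability $N/(2^nK^m)$. Take $\gamma\le1$ from Thm. 4.2, put $\gamma'=\gamma/(2I_k)$, and let $m=\lceil(r_k-\gamma')n\rceil$. The unplanted formula is satisfiable with probability

$$\frac N{2^{km}}\le e^{-\gamma n}\,e^{n\ln2-mI_k}\le e^{-\gamma n/2}.$$

Randomized rules follow by averaging. □

### C.7 Proof of Theorem 4.4 (Batched Converse)

*Proof.* If $R>kr_k/8$, then $k^22^{-k}/R\le4k^34^{-k}$, and Thm. 4.2 applies for $c'\le c/4$. Otherwise put $J=\lfloor kr_k/(4R)\rfloor$. Then $J\ge2$, $J\ge kr_k/(8R)$, and $2J\varepsilon^2\le1$. We again use App. C.2 with $\theta\le1$.

*One step.* Abbreviate $a=a_{t-1,i}$ and $a'=a_{t,i}$. For $i\in S_t$, apply (5) with $z=a$ and then Cauchy–Schwarz to obtain

$$\mathbb E[a'^2\mid\mathcal H_{t-1}]-a^2=\mathbb E[(a'-a)^2\mid\mathcal H_{t-1}]\ge\big(\varepsilon(1-a^2)-2\omega_t\big)_+^2\ge\varepsilon^2-2\varepsilon^2a^2-4\omega_t.\tag{10}$$

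For $i\notin S_t$, the left side is nonnegative.

*Runs.* In every batch and for every coordinate $i$, split the queries containing $i$ into consecutive runs of length $J$, discarding fewer than $J$. The $R$ largest batches contain at least $kr_kn/2\ge2RJn$ coordinate–query incidences, of which at most $RJn$ are discarded. There are therefore always at least $Rn$ runs.

Condition on the history at the start of a batch. This fixes its runs, so consider one with coordinate $i$ and times $t_1<\dots<t_J$. Under this conditioning, put

$$y_j=\mathbb Ea_{t_j-1,i}^2,\qquad Y=\sum_{j\le J}y_j,\qquad V=\sum_{j\le J}\mathbb E\omega_{t_j}.$$

Iterating (10) gives $y_j\ge(j-1)\varepsilon^2-2\varepsilon^2Y-4V$. Summing over $j$,

$$2Y\ge(1+2J\varepsilon^2)Y\ge\frac{J^2\varepsilon^2}4-4JV.$$

*Conclusion.* Distinct runs use distinct incidences. Summing over all runs and applying (3) gives

$$\Gamma\ge\frac{RJ^2\varepsilon^2}8-O_k(\sqrt\theta)\ge\frac{k^2(\ln2)^2}{512R}-O_k(\sqrt\theta).$$

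Thm. 2.3 now yields $m/n\ge r_k+\frac{(\ln2)^2}{1024R}k^22^{-k}-O_k(\sqrt\theta)$. For a small enough absolute $c'$, this bounds $\theta$ below by a positive constant depending only on $k$ and $R$. □

## D DISCUSSION AND LIMITATIONS

**Interpretation.** Coverage can be repaired here because a clause excludes a pattern with certainty, so the learner can tell when a group of coordinates is finished. Under symmetric bit noise, recovering all $n$ bits takes order $n\log n$ queries even adaptively (Feige et al., 1994). Whether design can remove the coverage logarithm therefore depends on the channel.

**Limitations.** First, for unrestricted learners we do not determine the order of the excess between $k^34^{-k}$ and $k^22^{-k}$, and we do not prove that the transition occurs at a single density. Second, the constants are not optimized. Lem. C.1 needs large $k$, and for small $k$ the upper bound comes from direct resolution. Third, all statements keep $k$ fixed, and the exponent of the polynomial running time depends on $k$.

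**Future work.** By Thm. 4.4, improving the order $k^22^{-k}$ requires learners that avoid large batches. The converse leaves room for a learner that waits for evidence about other coordinates to return a posterior mean to zero before querying it again. Deciding whether this helps is a natural route to the order of the excess.
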